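# Stopping with Negatively Dependent Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study experimentation by any number of players, each of whom owns a safe arm and a risky arm that is either good or bad. A risky arm generates Brownian news, good-news jumps that need not be conclusive, or both. The prior is *Rayleigh*: no evidence about individual arms can make two arms positively correlated. We prove that it is then efficient to stop learning exactly when every arm not known to be good is at or below its owner's single-agent cutoff. Hence no equilibrium with public news converges to a belief at which further learning would be socially valuable. Up to a knife-edge case, learning is complete from all posteriors, for the planner and in equilibrium alike, if and only if the number of good arms is known and the cutoffs sum to less than one in each minimal group that is sure to own a good arm. Both hypotheses are needed. The stopping rule fails, at some posterior and some stakes, for every prior that is not Rayleigh. With bad-news jumps it fails, at some stakes, even for two arms of opposite types.

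# 1 Introduction

Since Rothschild (1974) it has been understood that a rational experimenter may give up before he knows the truth. When several experimenters learn from each other, the question is whether they give up too soon. If their risky arms are all of the same type, a planner continues beyond the single-agent cutoff, and there are equilibria in which the players do not. This is so for Brownian news (Bolton and Harris 1999), conclusive breakthroughs (Keller, Rady and Cripps 2005) and inconclusive ones (Keller and Rady 2010). Hörner, Klein and Rady (2022) show that punishments can sometimes restore efficiency, but inefficient equilibria remain.

Klein and Rady (2008) discovered that opposed prospects change the answer. With two players, exactly one good arm and conclusive breakthroughs, every Markov perfect equilibrium reveals the truth whenever the planner would. The published version (Klein and Rady 2011) constructs equilibria with efficient long-run learning for two imperfectly negatively correlated arms, and for three arms of which exactly one is good. These results rest on closed-form solutions for exponential bandits. The 2008 paper asks whether its findings survive inconclusive or Brownian news. With many players, it is not even clear what negative correlation should mean, since pairwise correlations can change sign as evidence accumulates.

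We settle these questions as far as the end of learning is concerned. There are $N$ players with good-or-bad arms, and news may combine a Brownian component with good-news jumps. The relevant notion of negative dependence turns out to be the Rayleigh property from combinatorial probability (Pemantle 2000, Wagner 2008). Our main result is that, under a Rayleigh prior, *stopping is efficient if and only if each player would stop if he were alone*. The planner's state has up to $2^N-1$ dimensions and his experiments have informational spillovers, yet his stopping region is described by $N$ single-agent cutoffs. For independent arms this is the familiar retirement rule (Whittle 1980). We show that it holds for all posteriors and all stakes precisely when the prior is Rayleigh.

The strategic consequences do not depend on Markov perfection. Under a Rayleigh prior and public news, every equilibrium converges to a belief at which the planner would stop. Up to a knife-edge case, one explicit condition determines whether learning is complete from all posteriors, both for the planner and in equilibrium. If exactly one arm is good, it says that the players' cutoffs sum to less than one.

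The difficulty lies in inconclusive news. After a conclusive breakthrough, a player has nothing left to learn. Otherwise, many players can be optimistic yet uncertain at the same time, and each gains from the experiments of all the others. We bound these gains without solving the planner's problem. The bound is a function that, along each coordinate, is touched from above by a single-agent value function, suitably extended below the cutoff.

We take the single-agent solution from Cohen and Solan (2013). From Klein and Rady (2008) we take the idea of deducing complete learning from the single-agent lower bound on payoffs, as well as the suggestion, in their footnote 4, that bad-news jumps should upset the planner's rule. Rosenberg, Salomon and Vieille (2013) also study the role of correlation, for two exponential bandits with irreversible exit.

Section 2 describes the model, and Section 3 derives the stopping rule. Section 4 turns to the game and Section 5 to complete learning. Section 6 shows that the assumptions are needed, and Section 7 concludes. Proofs are in the appendix.

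# 2 The Model

Time is continuous, and players $i=1,\dots,N$ discount at rate $r>0$. Player $i$'s risky arm is good ($\theta_i=1$) or bad ($\theta_i=0$). The vector $\theta$ has a common prior $\mu$ under which no arm's type is certain. The safe payoff is normalized to zero. A good arm has expected flow payoff $b_i>0$, and a bad one $-c_i<0$. We call these numbers the *stakes*.

While in use, arm $i$ emits a Brownian signal with signal-to-noise ratio $\rho_i\ge0$, and discrete news events with marks $\eta\in[0,1)$. Events arrive with intensity $\nu_i(d\eta)$ if the arm is good and $\eta\,\nu_i(d\eta)$ if it is bad. The measure $\nu_i$ is finite, and $\rho_i$ and $\nu_i$ are not both zero. Thus every event is good news, and an event with $\eta=0$ is conclusive. Exponential bandits have $\rho_i=0$ and $\nu_i=\lambda\delta_0$. Given $\theta$, the arms' news sources are independent.

Let $X_i(t)\in(-\infty,\infty]$ be the log-likelihood ratio, good against bad, of the news from arm $i$. Evidence $x$ leads to the belief

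$$\mu^x(\theta)=\frac{\mu(\theta)e^{\theta\cdot x}}{Z(x)},\qquad Z(x)=\sum_\theta\mu(\theta)e^{\theta\cdot x},$$

where $x_i=\infty$ stands for conditioning on $\theta_i=1$. Let $\mathcal X$ be the set of $x\in(-\infty,\infty]^N$ for which the conditioning event has positive probability. We call every $\mu^x$ with $x\in\mathcal X$ a *posterior*, whether or not the given news technology can generate $x$. We write $p_i(x)=\mu^x(\theta_i=1)$.

The belief $\mu$ is **Rayleigh** if $\operatorname{Cov}_{\mu^x}(\theta_i,\theta_j)\le0$ for all $i\ne j$ and $x\in\mathbb R^N$. Equivalently, $p_i(x)$ is nonincreasing in $x_j$ for $j\neq i$. Posteriors and limits of Rayleigh beliefs are Rayleigh. For $N=2$, the property is just nonpositive correlation. Other examples are all priors with at most one good arm, the uniform prior with exactly $n$ good arms, and determinantal distributions such as random spanning trees (Borcea, Brändén and Liggett 2009).

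For $p\in[0,1]$, define

$$L_i^pf(x)=\frac{\rho_i}{2}\big[f''(x)+(2p-1)f'(x)\big]+\int\Big\{[p+(1-p)\eta]\,[f(x-\log\eta)-f(x)]-(1-\eta)f'(x)\Big\}\nu_i(d\eta),$$

and $L_i^pf(\infty)=0$. On functions of $N$ variables, $L_i^p$ acts on the $i$th.

An *allocation* consists of a filtration $(\mathcal F_t)$, predictable intensities $k_i(t)\in[0,1]$ on the risky arms, and an adapted process $X$ with $X(0)=0$, subject to two requirements. Given $\theta$, the process $X$ is a jump-diffusion with generator $\sum_ik_iL_i^{\theta_i}$. Given $\mathcal F_t$, the law of $\theta$ is $\mu^{X(t)}$. The filtration may contain extraneous randomization. Since $L_i^p$ is affine in $p$, the generator of $X$ for an observer who does not know $\theta$ is $\sum_ik_iL_i^{p_i(X)}$. Player $i$'s continuation payoff is

$$J_i(t)=\mathrm E\left[\int_t^\infty re^{-r(s-t)}k_i(s)\,[\theta_ib_i-(1-\theta_i)c_i]\,ds\,\middle|\,\mathcal F_t\right].$$

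The same definitions apply from any initial belief. Arms whose type is known can be set aside, because their news is mere noise.

We recall the single-agent solution (Cohen and Solan 2013). Let $\gamma_i$ be the positive root of

$$\frac{\rho_i}{2}\gamma(\gamma+1)+\int\big[\gamma(1-\eta)-\eta+\eta^{1+\gamma}\big]\nu_i(d\eta)=r,$$

and set

$$\kappa_i=(1+\gamma_i)b_i+\gamma_ic_i,\qquad \pi_i=\frac{\gamma_ic_i}{\kappa_i}.$$

A lone player optimally plays risky as long as his belief exceeds the cutoff $\pi_i$. Dropping the index, write his belief as $q(y)=\pi e^y/(1-\pi+\pi e^y)$. His value is $U(q(y))=\kappa u(y)$, where $u(y)=0$ for $y\le0$ and

$$u(y)=\frac{\pi(1-\pi)}{\gamma(1+\gamma)}\cdot\frac{\gamma e^y-(1+\gamma)+e^{-\gamma y}}{1-\pi+\pi e^y}\qquad\text{for }y\ge0.$$

His expected flow payoff from the risky arm at belief $p$ is $\kappa h(p)$, where

$$h(p)=\frac{p(1-\pi)}{1+\gamma}-\frac{(1-p)\pi}{\gamma}.\tag{1}$$

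Note that $u(\infty)=h(1)$.

# 3 The Planner's Problem

The planner maximizes $\sum_iJ_i(0)/\kappa_i$. He is the usual utilitarian planner whenever the $\kappa_i$ are equal, in particular when the players have the same stakes and technology. To *stop* is to use forever those risky arms that are known to be good, and no others. A belief is *terminal* if each of its marginals $p_i$ lies in $[0,\pi_i]\cup\{1\}$.

**Theorem 3.1 (Planner's stopping rule)** *At a Rayleigh belief, stopping is optimal if and only if the belief is terminal. It is uniquely optimal if $p_i<\pi_i$ for every arm not known to be good. At a belief that is not terminal, stopping is Pareto dominated.*

In particular, stopping at a Rayleigh belief is Pareto efficient exactly when the belief is terminal, a statement that involves no welfare weights. The theorem also covers a single agent who faces $N$ uncertain arms with the same stakes and technology but can use only one at a time. He can do no better than the planner and no worse than with any one arm. Under a Rayleigh prior, retiring is therefore optimal exactly when no arm is worth using on its own.

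We prove a stronger inequality, in which each player's payoff is counted only from the time his own evidence falls to a given level. This form will be needed for the game.

**Proposition 3.2 (Payoff bound)** *Let $\mu$ be Rayleigh, and let $m\in\mathbb R^N$ satisfy $m\le0$ and $p_i(m)\le\pi_i$ for all $i$. In any allocation, with $\tau_i=\inf\{t:X_i(t)\le m_i\}$,*

$$\sum_i\frac{\mathrm E[e^{-r\tau_i}J_i(\tau_i)]}{\kappa_i}\;\le\;-\sum_i\frac{\pi_i-p_i(m)}{1+\gamma_i}\;\mathrm E\int_{\tau_i}^\infty re^{-rt}k_i(t)\,dt.\tag{2}$$

The proof rests on two lemmas. The first concerns one arm, so we drop the index. Define

$$g(y)=\log(1-\pi+\pi e^y)-\pi y,\qquad v(y)=\begin{cases}g(y)&\text{if }y\le0,\\ u(y)&\text{if }y\ge0,\end{cases}$$

$$R(d)=\sup_{y\in\mathbb R}\,[v(y)-g(y-d)]\quad\text{for }0\le d<\infty,\qquad R(\infty)=u(\infty).$$

The function $g$ is convex, with minimum $g(0)=0$.

**Lemma 3.3** *(i) The function $u$ is nondecreasing, and $v$ is of class $C^2$ with $|v'|\le1$ and $v''\le\frac14$. (ii) We have $R(0)=0$ and $u\le R\le u(\infty)$, and for all $y\in(-\infty,\infty]$,*

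$$v(y)=\min\{g(\xi)+R(y-\xi):\ \xi\in\mathbb R,\ \xi\le y\}.$$

*(iii) If $0\le p\le q(y)$, then $rh(p)+L^pv(y)\le ru(y)$.*

Part (ii) splits the single-agent value into two terms, of which the first has a natural counterpart for many arms. We set

$$G(\xi)=\log Z(\xi)-\pi\cdot\xi,\qquad V(x)=\inf\Big\{G(\xi)+\sum_iR_i(x_i-\xi_i):\ \xi\in\mathbb R^N,\ \xi\le x\Big\}$$

for $x\in(-\infty,\infty]^N$. Let $e_i$ be the $i$th unit vector.

**Lemma 3.4** *Let $\mu$ be Rayleigh with $p_i(0)=\pi_i$ for all $i$. Then $V\ge0$ and $V(0)=0$. For each $x\in\mathcal X$, there is $y\in(-\infty,\infty]^N$ such that*

*(a) $p_i(x)\le q_i(y_i)$ for all $i$;*

*(b) $V(x+te_i)-V(x)\le v_i(y_i+t)-v_i(y_i)$ for all $i$ and all $t\in(-\infty,\infty]$;*

*(c) $\sum_iu_i(y_i)\le V(x)$.*

One can read $q_i(y_i)$ as the belief that player $i$ would hold if the evidence on the other arms were marked down from $x$ to $\xi$. By (a), this makes him too optimistic. By (b), his experiment raises $V$ by no more than it raises $v_i$ at this inflated belief. By (c), $V$ suffices to pay all players their inflated single-agent values at once. Together with Lemma 3.3(iii), these facts make $V$ a supersolution of the planner's Bellman equation.

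The Rayleigh property enters in (a), and again in (c), where it makes $G$ submodular. The argument for (c) is the one by which marginal contributions of substitutes sum to at most their joint contribution, as in Ausubel and Milgrom (2002). Infimal convolutions are likewise a standard source of supersolutions (Crandall, Ishii and Lions 1992).

# 4 The Strategic Problem

Now let each player control his own arm, with actions and news observed by all. A player can at any time switch to his single-agent policy and run it on his own news. The outcome of a Nash equilibrium therefore satisfies

$$J_i(\tau)\ge U_i\big(p_i(X(\tau))\big)\quad\text{on }\{\tau<\infty\},\text{ for all }i\text{ and all stopping times }\tau,\tag{3}$$

under any definition of continuous-time strategies that permits this deviation. Klein and Rady (2008, Lemma 5.1) establish the same bound for their Markov equilibria.

We call an allocation *self-enforcing* if it satisfies (3). This is the incentive constraint when a deviation makes all other players play safe forever. Results about all self-enforcing allocations apply to all equilibria, and they are not vacuous.

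**Lemma 4.1** *From every initial belief, there exist a self-enforcing allocation and an optimal allocation.*

The first consequence of Section 3 is that players do not give up too soon.

**Proposition 4.2 (No premature end to learning)** *Let $\mu$ be Rayleigh. In every self-enforcing allocation, and in every optimal allocation, beliefs converge almost surely to a terminal belief. At that belief, it is optimal for the planner to stop.*

The second is a limit on how far players can encourage each other.

**Proposition 4.3 (Limits to encouragement)** *Let $\mu$ be Rayleigh, and let $m\in\mathbb R^N$ satisfy $m\le0$ and $p_i(m)<\pi_i$ for all $i$. In every self-enforcing allocation, player $i$ stops using his risky arm for good once $X_i$ reaches $m_i$, and the limit belief is nondegenerate with positive probability. In particular, nobody experiments if $p_i(0)<\pi_i$ for all $i$.*

The only deviation used in the proof is to quit when one's own evidence reaches $m_i$. The conclusion thus also holds for equilibria with private news, hidden actions or communication, with $\mathcal F_t$ taken to be the players' pooled information.

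# 5 Complete Learning

Learning is *complete* if beliefs converge almost surely to the truth. Call a set of players a *cover* if, under $\mu$, at least one of them is certain to have a good arm. A cover is *minimal* if no proper subset of it is a cover.

**Proposition 5.1 (Complete learning)** *Let $\mu$ be Rayleigh.*

*(i) Suppose that the number of good arms is the same in all possible states, and that $\sum_{i\in C}\pi_i<1$ for every minimal cover $C$. Then, starting from any posterior, learning is complete in every self-enforcing allocation and in every optimal allocation.*

*(ii) Suppose that the number of good arms is uncertain, or that $\sum_{i\in C}\pi_i>1$ for some minimal cover $C$. Then there is a nondegenerate posterior from which nothing is learned in any self-enforcing or optimal allocation.*

Unless some minimal cover has cutoffs summing to exactly one, the planner therefore learns the truth from all posteriors if and only if the players do. The criterion depends on the prior only through its support.

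For example, suppose that $n$ of $N$ identical players have good arms, with all such states equally likely. Minimal covers have $N-n+1$ members, and the criterion is $\pi<1/(N-n+1)$. What matters is the incentive to find the last good arm.

With a single good arm, the conclusion for the game holds prior by prior.

**Corollary 5.2 (Rival hypotheses)** *Let $\mu$ be any prior under which exactly one of the $N$ arms is good. If $\sum_i\pi_i<1$, learning is complete in every self-enforcing allocation. If $\sum_i\pi_i>1$, it is complete in none.*

For two identical players, the first inequality reads $b/c>\gamma/(1+\gamma)$. Exponential bandits have $\gamma=r/\lambda$, which gives Klein and Rady's threshold between low and intermediate stakes. Brownian and inconclusive Poisson news change only the value of $\gamma$.

# 6 Necessity of the Assumptions

## 6.1 Other Priors

**Proposition 6.1 (The Rayleigh property is necessary)** *Fix any news technologies as in Section 2, and suppose that $\mu$ is not Rayleigh. There are $x\in\mathbb R^N$ and stakes with all $\kappa_i=1$ such that $p_i(x)<\pi_i$ for all $i$, yet the planner strictly prefers experimenting to stopping at $\mu^x$. If $\mu$ has full support and the technologies are identical, the stakes can be taken to be identical too.*

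At such a belief, it is a Nash equilibrium for everybody to play safe forever, although experimenting would raise total payoffs. Combined with Proposition 4.2, this shows that the Rayleigh priors are exactly those for which no self-enforcing allocation ends learning prematurely, whatever the stakes and the initial posterior.

## 6.2 Bad News

Suppose now that the technology also produces, at a finite positive rate, events that are strictly more frequent when the arm is bad, as in Keller and Rady (2015).

**Proposition 6.2 (Bad-news jumps break the rule)** *Let two players share any such technology, let exactly one arm be good, and let the prior be $\frac12$. There are common stakes at which a lone player strictly prefers not to experiment, while a utilitarian planner strictly prefers to experiment.*

A bad-news jump can carry one player far below his cutoff and the other far above his. The first player does not internalize this gain.

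# 7 Conclusion

With Brownian news and good-news jumps, the Rayleigh property characterizes the priors for which informational spillovers never affect the decision to stop. For these priors, Klein and Rady's insight about long-run learning extends to any number of players and to all equilibria.

Our results concern where learning ends. They do not say that equilibrium experimentation proceeds at the efficient speed, which already fails with two exponential bandits. Nor do they say that limit beliefs have the same distribution as under the planner. We have not constructed Markov perfect equilibria for the general model. Finally, Proposition 5.1(ii) exhibits a posterior from which learning fails, and we leave open whether it then fails from every prior with the same support.

# Appendix

### Proof of Lemma 3.3

Write $z=e^y$, $D=1-\pi+\pi z$ and $q=\pi z/D$. Let $F(z)=v(\log z)$ and $W(z)=DF(z)$. Derivatives of $v$ are with respect to $y$. Then

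$$zW'=D(v'+qv),\qquad z^2W''=D[v''+(2q-1)v'],\qquad z^2F''=v''-v'.$$

*Part (i).* For $z\le1$, we have $v'=q-\pi$ and $v''=q(1-q)$. For $z\ge1$, the formula for $u$ gives

$$zW'=\pi(1-\pi)\frac{z-z^{-\gamma}}{1+\gamma},\qquad zW'-W=\pi(1-\pi)\frac{1-z^{-\gamma}}{\gamma},\qquad z^2W''=\pi(1-\pi)z^{-\gamma}.$$

Since $z^{-\gamma}\ge1-\gamma(z-1)$, we have $0\le W\le zW'\le\pi(1-\pi)(z-1)=D(q-\pi)$. Hence, for $y\ge0$,

$$0\le v'\le q-\pi=g',\qquad v''=\pi(1-q)z^{-\gamma}+(1-2q)v'.\tag{A.1}$$

The one-sided first and second derivatives agree at $y=0$, so $v$ is $C^2$. Moreover,

$$v''\le(\pi+v')(1-\pi-v')\quad\text{on }\mathbb R.\tag{A.2}$$

For $y\le0$ this is an equality. For $y\ge0$, (A.1) shows that the right side exceeds the left by at least $v'[2(q-\pi)-v']\ge0$. Part (i) follows.

*Part (ii).* By (A.1), $v\le g$, so $R(0)=0$. Taking $y=d$ in the definition of $R$ gives $R(d)\ge u(d)$. The difference $v(y)-g(y-d)$ is at most $0$ for $y\le0$ and at most $u(\infty)$ for $y\ge0$, so $R\le u(\infty)$.

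By definition, $v(y)\le g(\xi)+R(y-\xi)$ for all $\xi\le y$. Equality holds at $\xi=y$ if $y\le0$, and at $\xi=0$ if $y=\infty$. Let $0<y<\infty$ and put $\alpha=\pi+v'(y)$. By (A.1), there is $\xi\in[0,y]$ with $q(\xi)=\alpha$. Inequality (A.2) says that $z\mapsto z^\pi e^{F(z)}$ is concave. Comparing this function with its tangent at $e^y$ gives, for all real $t$,

$$v(y+t)-v(y)\le\log(1-\alpha+\alpha e^t)-\pi t=g(\xi+t)-g(\xi).$$

So the supremum defining $R(y-\xi)$ is attained at $y$, and $R(y-\xi)=v(y)-g(\xi)$.

*Part (iii).* For $y=\infty$, the claim is $h(p)\le h(1)$. For finite $y$, define a measure on $[1,\infty)$ by

$$M(dw)=\frac\rho2\,\delta_1(dw)+\left[\int(1-\eta w)^+\nu(d\eta)\right]\frac{dw}{w^2}.$$

As $q+(1-q)\eta=\eta D(z/\eta)/D(z)$, an event with mark $\eta>0$ contributes to $D\,L^qv$ the amount

$$\eta[W(z/\eta)-W(z)]-(1-\eta)zW'(z)=\int_1^\infty(1-\eta w)^+z^2W''(wz)\,dw.$$

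The right side also gives the contribution of $\eta=0$, since $W'(\infty)=\pi v(\infty)$. The same calculation applies to $L^0v$ with $F$ in place of $W$, using $F'(\infty)=0$. Thus

$$D\,L^qv(y)=\int(wz)^2W''(wz)\,M(dw),\qquad L^0v(y)=\int(wz)^2F''(wz)\,M(dw).\tag{A.3}$$

The equation for $\gamma$ says that $L^0e^{-\gamma y}=re^{-\gamma y}$, so in the same way

$$r=\gamma(1+\gamma)\int w^{-\gamma}M(dw).\tag{A.4}$$

Finally, (1) gives $Dh(q)=\pi(1-\pi)[z/(1+\gamma)-1/\gamma]$ and $h(0)=-\pi/\gamma$.

Let $y\ge0$. Then (A.3) and (A.4) yield $rh(q)+L^qv=ru$. The expression $rh(p)+L^pv(y)$ increases in $p$, because $v$ is nondecreasing on $[0,\infty]$. This proves the claim for $y\geq0$.

Let $y<0$. By linearity in $p$, it is enough to treat $p=q$ and $p=0$. At arguments below $1$,

$$z^2W''=D[\pi(1-q)-q(\pi-q)]\le\pi(1-\pi),\qquad z^2F''=\pi-q^2\le\pi.$$

At arguments above $1$, we have $z^2W''=\pi(1-\pi)z^{-\gamma}$, and $z^2F''\le\pi z^{-\gamma}$ by (A.1). For the given $z<1$, put

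$$\omega(w)=\min\{1,(wz)^{-\gamma}\}-(1+\gamma-\gamma z)w^{-\gamma}.$$

Then (A.3) and (A.4) imply

$$D\,[rh(q)+L^qv]\le\pi(1-\pi)\int\omega\,dM,\qquad rh(0)+L^0v\le\pi\int\omega\,dM.$$

We have $\omega(1)<0$, and $w^\gamma\omega(w)$ is nondecreasing. Also,

$$\int_1^\infty\omega(w)\frac{dw}{w^2}=(1-z)+\frac z{1+\gamma}-\frac{1+\gamma-\gamma z}{1+\gamma}=0.$$

So $\omega$ changes sign once, from negative to positive. Inserting the nonincreasing weight $(1-\eta w)^+$ therefore makes the last integral nonpositive. Hence $\int\omega\,dM\le0$. ∎

### Proof of Lemma 3.4

Jensen's inequality gives $G\ge0=G(0)$. With Lemma 3.3(ii), this yields $V\ge0=V(0)$. The cross derivatives of $G$ are covariances under $\mu^\xi$, so $G$ is submodular.

Fix $x\in\mathcal X$ and $\varepsilon\in(0,1)$, and choose $\xi\le x$ with

$$\Phi:=G(\xi)+\sum_iR_i(x_i-\xi_i)\le V(x)+\varepsilon.$$

The function $Z$ is affine in $e^{\xi_i}$ with positive coefficients. So there is a real number $a_i$, determined by $\xi_{-i}$, such that $p_i(t,\xi_{-i})=q_i(t+a_i)$ for all $t$. Comparing derivatives shows that $G(t,\xi_{-i})-g_i(t+a_i)$ does not depend on $t$. Put $y_i=x_i+a_i$.

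Since $\xi\le x$, the Rayleigh property gives $p_i(x)\le p_i(x_i,\xi_{-i})=q_i(y_i)$, which is (a).

To bound $V(x+te_i)$, keep $\xi_{-i}$ fixed and minimize over $\xi_i$. Two applications of Lemma 3.3(ii) give

$$V(x+te_i)\le\Phi-\big[g_i(\xi_i+a_i)+R_i(x_i-\xi_i)\big]+v_i(y_i+t)\le\Phi-v_i(y_i)+v_i(y_i+t).$$

This is (b) up to $\varepsilon$.

Next let $t_i=(\xi_i+a_i)^+$. We claim that

$$u_i(y_i)\le R_i(x_i-\xi_i)+G(\xi)-G(\xi-t_ie_i).\tag{A.5}$$

If $t_i>0$, then $y_i>0$ and the difference of the $G$ terms is $g_i(\xi_i+a_i)$, so Lemma 3.3(ii) applies. If $t_i=0$, then $y_i\le x_i-\xi_i$, so $u_i(y_i)\le u_i(x_i-\xi_i)\le R_i(x_i-\xi_i)$. Now lower the coordinates of $\xi$ one at a time. Submodularity and $G\ge0$ give

$$\sum_i\big[G(\xi)-G(\xi-t_ie_i)\big]\le G(\xi)-G\Big(\xi-\sum_it_ie_i\Big)\le G(\xi).$$

Summing (A.5) yields $\sum_iu_i(y_i)\le\Phi$, which is (c) up to $\varepsilon$.

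It remains to let $\varepsilon\to0$. By submodularity, $G(\xi^+)\le G(\xi)+G(0)-G(\xi\wedge0)\le V(x)+1$. Choose $\theta$ in the support of $\mu$ with $\theta_j=1$ whenever $x_j=\infty$. Then $G(\xi^+)\ge\log\mu(\theta)+(\theta-\pi)\cdot\xi^+$, while $\xi_j^+\le x_j^+$ in the finite coordinates. Hence $\xi$ is bounded above uniformly in $\varepsilon$. As $a_i$ is nonincreasing in $\xi_{-i}$, each $y_i$ is bounded below. A subsequence of the vectors $y$ therefore converges in $(-\infty,\infty]^N$. The functions $q_i$, $u_i$ and $v_i$ are continuous on $(-\infty,\infty]$, so the limit satisfies (a), (b) and (c). ∎

### Proof of Proposition 3.2

*Step 1: a smooth supersolution.* Assume the hypotheses of Lemma 3.4. By (b) and Lemma 3.3(i), $V$ is 1-Lipschitz in each finite coordinate, and $V-x_i^2/8$ is concave in $x_i$. Fix the set of infinite coordinates. At almost every $x$, the function $V$ then has a second-order expansion along each finite coordinate. At such a point, (b) implies $L_i^pV(x)\le L_i^pv_i(y_i)$ for all $p$. By (a), Lemma 3.3(iii) and (c),

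$$\sum_ik_i\big[rh_i(\tilde p_i)+L_i^{\tilde p_i}V(x)\big]\le r\sum_ik_iu_i(y_i)\le rV(x)\tag{A.6}$$

for all $k\in[0,1]^N$ and all $\tilde p_i\in[0,p_i(x)]$.

Let $V^\varepsilon(x)$ be the average of $V(x+d)$ under a smooth density for $d$ on $[-\varepsilon,\varepsilon]^N$, with infinite coordinates left unchanged. By the concavity just noted, $\partial_{ii}V^\varepsilon$ is at most the average of the pointwise second derivatives. All other terms of $L_i^p$ commute with averaging. Since $p_i(x+d)\ge e^{-N\varepsilon}p_i(x)$, the outer inequality of (A.6) holds for $V^\varepsilon$ at every $x\in\mathcal X$, provided that $\tilde p_i\le e^{-N\varepsilon}p_i(x)$.

By (b), an upward move in $x_i$ raises $V^\varepsilon$ by at most $u_i(\infty)$. The slope of $rh_i(p)+L_i^pV^\varepsilon(x)$ in $p$ is therefore bounded above, uniformly in $x$ and $\varepsilon$. So there is a constant $B$ such that

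$$\sum_ik_i\big[rh_i(\tilde p_i)+L_i^{\tilde p_i}V^\varepsilon(x)\big]\le rV^\varepsilon(x)+rB\varepsilon\tag{A.7}$$

for all $x\in\mathcal X$, $k\in[0,1]^N$ and $\tilde p_i\in[0,p_i(x)]$.

*Step 2: the case $p_i(m)=\pi_i$ for all $i$.* Construct $V^\varepsilon$ for the Rayleigh prior $\mu^m$. Put

$$\hat X_i(t)=(X_i(t)-m_i)\mathbf 1_{\{t\ge\tau_i\}},\qquad\hat k_i(t)=k_i(t)\mathbf 1_{\{t>\tau_i\}}.$$

As $X_i$ has no downward jumps, $X_i(\tau_i)=m_i$ on $\{\tau_i<\infty\}$. So $\hat X$ starts at $0$ and has generator $\sum_i\hat k_iL_i^{p_i(X)}$. Moreover $X\ge m+\hat X$, with equality in coordinate $i$ from time $\tau_i$ on. By the Rayleigh property, $p_i(X)\le p_i(m+\hat X)$ whenever $\hat k_i>0$.

Itô's formula and (A.7) now show that

$$e^{-rt}V^\varepsilon(\hat X(t))+\int_0^tre^{-rs}\Big[\sum_i\hat k_i\,h_i(p_i(X))-B\varepsilon\Big]ds$$

is a local supermartingale. It is bounded below, so it is a supermartingale. Using $V^\varepsilon\ge0$ and letting $t\to\infty$, we find that the left side of (2) is at most $V^\varepsilon(0)+B\varepsilon$. This tends to $V(0)=0$.

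*Step 3: the general case.* Let $\tilde h_i$ be given by (1) with $p_i(m)$ in place of $\pi_i$. Changing the stakes affects neither $\gamma_i$ nor the set of allocations, so Step 2 applies to the flow payoffs $\tilde h_i$. Now (2) follows from

$$\tilde h_i(p)-h_i(p)=(\pi_i-p_i(m))\left[\frac p{1+\gamma_i}+\frac{1-p}{\gamma_i}\right]\ge\frac{\pi_i-p_i(m)}{1+\gamma_i}.\qquad∎$$

### Proof of Theorem 3.1

Stopping maximizes the payoff from each arm whose type is known, so we set these arms aside. At a terminal belief, Proposition 3.2 with $m=0$ shows that the other arms contribute at most zero. If all their marginals are strictly below the cutoffs, any use of them makes the contribution negative. If instead $\pi_i<p_i<1$ for some $i$, letting player $i$ follow his single-agent policy gives him a positive payoff and harms nobody. ∎

### Proof of Lemma 4.1

Let $T_i(t)=\int_0^tk_i\,ds$, and regard $X$ as taking values in $[-\infty,\infty]^N$. The $T_i$ are 1-Lipschitz, and the local characteristics of $X$ are dominated by those of fixed Lévy processes. So the laws of $(\theta,T,X)$ form a tight family. The martingale problem for $X$ is linear in $dT$, and both it and the formula for the conditional law of $\theta$ pass to weak limits (see Jacod and Shiryaev 2003, Chapters VI and IX). The set of these laws is thus compact. Payoffs are continuous on it, so an optimal allocation exists.

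Next, on each interval of a time grid with mesh $\Delta$, let player $i$ play risky if and only if $p_i>\pi_i$ at the start of that interval. The martingale $p_i$ moves by $O(\sqrt\Delta)$ in mean over an interval, so

$$\mathrm E\int_0^\infty e^{-rt}\big[(1-k_i)(p_i-\pi_i)^++k_i(\pi_i-p_i)^+\big]dt=O(\sqrt\Delta).$$

In a limit allocation as $\Delta\to0$, we therefore have $k_i=1$ on $\{p_i>\pi_i\}$ and $k_i=0$ on $\{p_i<\pi_i\}$, almost everywhere.

Apply the Itô–Meyer formula to $U_i(p_i)$. The function $U_i$ is convex with an absolutely continuous derivative, so the other arms contribute a nonnegative drift. Where $p_i\ge\pi_i$, arm $i$ contributes $rk_i[U_i(p_i)-\kappa_ih_i(p_i)]$, by the identity $rh(q)+L^qu=ru$ from the proof of Lemma 3.3. Elsewhere $k_i=0$. Since $k_iU_i(p_i)=U_i(p_i)$, the process

$$e^{-rt}U_i(p_i)+\int_0^tre^{-rs}k_i\kappa_ih_i(p_i)\,ds$$

is a bounded submartingale. This gives (3). ∎

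### Proof of Proposition 4.2

Beliefs form a bounded martingale. Let $p_i^\infty$ be the marginals of their limit. The predictable quadratic variation of $p_i$ is almost surely finite, and is at least

$$\Big[\rho_i+\int(1-\eta)^2\nu_i(d\eta)\Big]\int_0^\infty k_i\,p_i^2(1-p_i)^2\,dt.$$

So $\int_0^\infty k_i\,dt<\infty$ on $\{0<p_i^\infty<1\}$. The bounded variables $Y_i(t)=\int_t^\infty re^{-r(s-t)}k_i\kappa_ih_i(p_i)\,ds$ thus satisfy $\limsup_tY_i(t)\le b_i\mathbf 1_{\{p_i^\infty=1\}}$. We have $J_i(t)=\mathrm E[Y_i(t)\mid\mathcal F_t]$. Martingale convergence, applied to $\sup_{s\ge T}Y_i(s)$ for each $T$, gives the same bound for $\limsup_tJ_i(t)$.

Both kinds of allocation satisfy $\sum_iJ_i(t)/\kappa_i\ge\sum_iU_i(p_i(X(t)))/\kappa_i$ for every $t$. For an optimal allocation, this holds because the planner could switch to the single-agent policies. Letting $t\to\infty$ along the integers, we obtain

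$$\sum_i\frac{U_i(p_i^\infty)}{\kappa_i}\le\sum_{i:\,p_i^\infty=1}\frac{b_i}{\kappa_i}.$$

As $U_i(1)=b_i$, every arm with $p_i^\infty<1$ has $U_i(p_i^\infty)=0$, that is, $p_i^\infty\le\pi_i$. The limit belief is thus terminal. It is also Rayleigh, so Theorem 3.1 applies. ∎

### Proof of Proposition 4.3

By (3), the left side of (2) is nonnegative. Since $p_i(m)<\pi_i$, we must have $k_i=0$ almost everywhere after $\tau_i$. Hence $X\ge m$ at all times.

Direct calculation gives $L_i^{p_i(x)}(1/Z)(x)=0$, with $1/Z=0$ after conclusive news. So $1/Z(X)$ is a local martingale. It is bounded by $1/Z(m)$, so its limit has mean one. With positive probability, therefore, $Z(X(t))$ has a finite limit. On this event, $\mu^{X(t)}(\theta)\ge\mu(\theta)e^{\theta\cdot m}/Z(X(t))$ stays away from zero for every $\theta$ in the support of $\mu$. ∎

### Proof of Proposition 5.1

Identify a state with its set of good arms, and let $\mathcal B$ be the support of $\mu$.

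(i) Let $n$ be the number of good arms. By Proposition 4.2, the limit belief is terminal. Suppose that it is nondegenerate. Then $S=\{i:p_i^\infty=1\}$ has fewer than $n$ elements, so its complement contains a minimal cover $C$. This gives the contradiction $1\le\sum_{i\in C}p_i^\infty\le\sum_{i\in C}\pi_i<1$.

(ii) By Theorem 3.1 and Proposition 4.3, it suffices to find a nondegenerate posterior at which every arm has $p_i<\pi_i$ or $p_i=1$.

Suppose first that some $A\in\mathcal B$ is properly contained in another member of $\mathcal B$. Set $x_i=\infty$ on $A$, and give the other coordinates a common finite value. The posterior is nondegenerate, and it concentrates on $A$ as that value tends to $-\infty$. A sufficiently low value will do.

Suppose now that no member of $\mathcal B$ contains another. Wagner (2008, Theorem 4.6) shows that the support of a Rayleigh distribution has the symmetric exchange property: if $A,A'\in\mathcal B$ and $i\in A\triangle A'$, then $A\triangle\{i,j\}\in\mathcal B$ for some $j\in A\triangle A'$, possibly $j=i$. For $i\in A\setminus A'$, our supposition forces $j\in A'\setminus A$. So $\mathcal B$ is the family of bases of a matroid, and the number of good arms is constant. By hypothesis, some minimal cover $C$ then has $\sum_{i\in C}\pi_i>1$. In particular, $|C|\ge2$.

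The minimal sets that meet every basis of a matroid are its cocircuits, the complements of its hyperplanes (Oxley 2011, Section 2.1). Let $S$ be a maximal independent subset of the complement of $C$. The bases containing $S$ are exactly the sets $S\cup\{i\}$ with $i\in C$. Set $x_i=\infty$ on $S$. Choose the finite coordinates so that $S\cup\{i\}$ has probability $\pi_i/\sum_{j\in C}\pi_j$, which is less than $\pi_i$. This posterior has the required properties. ∎

### Proof of Corollary 5.2

The prior is Rayleigh, and the only cover is the set of all players. So Proposition 5.1(i) gives the first claim. For the second, take $m_i=\log(\pi_i/p_i(0))-H$, with $H$ so large that $m\le0$. Then $p_i(m)=\pi_i/\sum_j\pi_j<\pi_i$, and Proposition 4.3 applies. ∎

### Proof of Proposition 6.1

Choose $x\in\mathbb R^N$ and $i\ne j$ with $\operatorname{Cov}_{\mu^x}(\theta_i,\theta_j)>0$, and take $\mu^x$ as the prior, with marginals $p_l$. The stakes $b_l=(1-p_l)/(1+\gamma_l)$ and $c_l=p_l/\gamma_l$ give $\kappa_l=1$ and $\pi_l=p_l$.

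Let player $i$ play risky until the time $\tau$ at which his new evidence reaches $-\delta$. Optional stopping gives $\mathrm E[e^{-r\tau}\mid\theta_i]=e^{-(\gamma_i+\theta_i)\delta}$. His payoff is therefore

$$\pi_i(1-\pi_i)\left[\frac{1-e^{-(1+\gamma_i)\delta}}{1+\gamma_i}-\frac{1-e^{-\gamma_i\delta}}{\gamma_i}\right]=O(\delta^2).$$

Let $A=\{\tau>1\}$. Then $(1-e^{-r})\Pr(A)\le\mathrm E[1-e^{-r\tau}]\le(1+\gamma_i)\delta$. On the complement of $A$, the belief about arm $i$ at time $\tau$ is $q_i(-\delta)$, so

$$\mathrm E[(\theta_i-\pi_i)\mathbf 1_A]=[\pi_i-q_i(-\delta)]\,[1-\Pr(A)]=\pi_i(1-\pi_i)\delta+O(\delta^2).$$

Thus $\Pr(A)$ is of exact order $\delta$, and $\Pr(\theta_i=1\mid A)-\pi_i$ stays above a positive constant as $\delta\to0$. As $A$ is independent of $\theta_j$ given $\theta_i$,

$$\Pr(\theta_j=1\mid A)-\pi_j=\frac{\operatorname{Cov}(\theta_i,\theta_j)}{\operatorname{Var}(\theta_i)}\,\big[\Pr(\theta_i=1\mid A)-\pi_i\big]\ge\beta$$

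for some $\beta>0$ and all small $\delta$. On $A$, let player $j$ start at time $1$ the single-agent policy for the belief $\Pr(\theta_j=1\mid A)$. He earns at least $e^{-r}\Pr(A)\,U_j(\pi_j+\beta)$, which is of order $\delta$. The total payoff is positive for small $\delta$. It remains so when all cutoffs are raised slightly, keeping $\kappa_l=1$.

For the last claim, note that changing $x_i$ and $x_j$ leaves the odds ratio of $(\theta_i,\theta_j)$ unchanged, and hence the sign of their covariance. Choose $x_i-x_j$ so that $p_i=p_j$, and let both coordinates grow. Then $p_i=p_j\to1$, while full support keeps the other marginals away from $1$. The argument above now applies with the common cutoff $p_i$. ∎

### Proof of Proposition 6.2

Let $p$ be the belief that arm 1 is good, and consider allocations that use only this arm. Put

$$K^1=\mathrm E\int_0^\infty re^{-rt}k_1\theta_1\,dt,\qquad K^0=\mathrm E\int_0^\infty re^{-rt}k_1(1-\theta_1)\,dt,\qquad K=K^0+K^1.$$

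Choose $\beta\in(0,\frac12)$ and $\lambda>0$ so that, from anywhere in $(\frac12-\beta,\frac12+\beta)$, bad news takes $p$ below this interval at a rate of at least $\lambda k_1$. Let $\zeta$ be the exit time from the interval, and $K_\zeta=\mathrm E\int_0^\zeta re^{-rt}k_1\,dt$.

The predictable quadratic variation of $p$ grows at a rate of at most a constant times $k_1$, and

$$\beta^2\,\mathrm E[e^{-r\zeta}]\le\mathrm E\int_0^\zeta e^{-rt}\,d\langle p\rangle_t.$$

Hence $K\le K_\zeta+\mathrm E[e^{-r\zeta}]\le BK_\zeta$ for a constant $B$ that does not depend on the allocation. Since $K^0\ge(\frac12-\beta)K_\zeta$, the supremum of $K^1/K^0$ over allocations with $K>0$ is finite. Let $c$ be this supremum, and let $b=1$.

The single-agent value is then zero for $p\le\frac12$ and positive for $p>\frac12$. In particular, some policy earns at least $U_0>0$ at all beliefs $p\ge\frac12+\beta$. For every $\varepsilon>0$, there is also an allocation with $K>0$ in which player 1 earns at least $-\varepsilon K$.

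Modify this allocation on the event that $p$ leaves the interval downward: player 1 stops, and player 2 starts the policy worth at least $U_0$. Player 1 loses nothing, and player 2 gains at least $U_0\lambda K_\zeta/r\ge U_0\lambda K/(rB)$. For small $\varepsilon$, the total payoff is positive. It remains positive after a slight increase in $c$, which makes all experimentation strictly unprofitable for a lone player. ∎
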